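# Optimal rates of convergence of random matrix products with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear convergence in $L^p$, $0<p<\infty$, of products of independent, identically distributed matrices. For the powers of one matrix, Bauschke, Bello Cruz, Nghia, Phan and Wang characterized attainment of the optimal rate by semisimplicity of the subdominant eigenvalues. We prove that this criterion holds for all random products with a finite $p$th moment, once eigenvalues are replaced by irreducible blocks. When the criterion fails, we bound the loss from above and below by powers of the number of steps, and both exponents are best possible. We apply the results to randomized projection and Douglas–Rachford methods.

**Mathematics Subject Classification:** Primary 65F10, 60B20; Secondary 15A18, 15A30.

## 1 Introduction

This paper concerns the speed at which the products $X_k=A_k\cdots A_1$ of independent copies of a random matrix $A$ approach their limit $X_\infty$. For a constant convergent matrix, Bauschke, Bello Cruz, Nghia, Phan and Wang [1, Theorem 2.15] showed that the smallest linear rate exists exactly when the subdominant eigenvalues are semisimple. Their criterion is now a standard tool for projection methods; see, e.g., [2, 3]. It does not cover algorithms that draw a subspace or a relaxation parameter at random. For these, the infimum $\gamma$ of the rates in $L^p$ is a *$p$-radius* [4, 5]. We ask when $\gamma$ is itself a rate, and how much is lost when it is not.

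Several partial answers are known. Irreducibility is sufficient, and in general the loss is at most polynomial; for finite families see Protasov [6], and also [7]. For even integers $p$, the moments are governed by the powers of one larger matrix, and for $p=2$ the question is close to the structure theory of quantum channels [8]. Damek and Matsui [9] found losses of order $k$, $k^{1/2}$ and $k^{1/p}$ for triangular $2\times2$ matrices under additional moment and nonlattice assumptions. For worst-case products, which correspond to $p=\infty$, boundedness is undecidable [10], and the loss can be an arbitrarily small power of $k$; see [11, 12].

Our main result, Theorem 2.15, applies to every finite $p$, every dimension and every law with a finite $p$th moment. We attach to $A$ an integer $\ell$, which for a constant matrix is the size of the largest subdominant Jordan block. For $0<\gamma<1$ we prove that
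$$
c\Big(\frac{k}{\log k}\Big)^{(\ell-1)\min\{1/2,\,1/p\}}\le\max_{0\le i\le k}\frac{(\mathbb E\|X_i-X_\infty\|^p)^{1/p}}{\gamma^i}\le C\,k^{(\ell-1)\max\{1,\,1/p\}} .
$$
Thus the optimal rate exists if and only if $\ell=1$. Neither exponent can be improved for any $p$ or $\ell$. The main new point is the lower bound, which requires no invertibility, positivity or commutativity.

Section 2 develops the general theory and ends with the main theorem. Section 3 treats randomized projection and Douglas–Rachford methods. Section 4 contains concluding remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. We fix $p\in(0,\infty)$ and put
$$s:=\min\{1,p\},\qquad \theta:=\min\{1/2,1/p\},\qquad \|Y\|_p:=(\mathbb E\|Y\|^p)^{1/p}.$$
Then $\|\cdot\|_p^s$ is subadditive. Throughout, $A$ is a random element of $\mathbb C^{n\times n}$ with $\|A\|_p<\infty$, and $X_0:=\mathrm{Id}$. Invariant subspaces, bases and similarities are nonrandom. The exterior power $\wedge^rM$ has norm equal to the product of the $r$ largest singular values of $M$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

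## 2 The optimal convergence rate of random matrices

### 2.1 Definitions, facts and examples

**Definition 2.1 (convergent random matrices).** We call $A$ *$p$-convergent* if $\|X_k-X_\infty\|_p\to0$ for some random matrix $X_\infty$. A number $\mu\in[0,1)$ is a *convergence rate* if $\|X_k-X_\infty\|_p\le C\mu^k$ for all large $k$. The least convergence rate, if there is one, is called *optimal*.

By independence, $\|X_k\|_p$ is submultiplicative. The *$p$-radius* of $A$ is
$$\rho_p(A):=\lim_{k\to\infty}\|X_k\|_p^{1/k}=\inf_{k\ge1}\|X_k\|_p^{1/k}.\tag{1}$$
A subspace $U$ is *invariant* if $AU\subset U$ almost surely. We call $A$ *irreducible* if it has no nontrivial invariant subspace. We call it *completely reducible* if it is similar to a block diagonal matrix with irreducible blocks.

**Definition 2.2 (index).** Suppose that $\rho_p(A)>0$. Then $\operatorname{index}_p(A)$ is the least $\ell$ for which $A$ is similar to a block triangular matrix of the following kind: apart from at most $\ell$ completely reducible diagonal blocks, all diagonal blocks have $p$-radius smaller than $\rho_p(A)$.

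**Definition 2.3 (subdominant part).** Let $\operatorname{Fix}A:=\{x\mid Ax=x\text{ a.s.}\}$, and let $\widetilde A$ be the map induced by $A$ on $\mathbb C^n/\operatorname{Fix}A$. Put $\gamma_p(A):=\rho_p(\widetilde A)$, with the value $0$ if the quotient is trivial. When $\gamma_p(A)>0$, we say that the *subdominant part of $A$ is semisimple* if $\operatorname{index}_p(\widetilde A)=1$.

Let $\mathfrak A$ be the unital algebra generated by the support of $A$. After a unitary change of basis, $\mathfrak A$ is block upper triangular with irreducible diagonal blocks, relative to an orthogonal decomposition $\mathbb C^n=Q_1\oplus\dots\oplus Q_d$. Set $V_h:=Q_1\oplus\dots\oplus Q_h$ and $V_0:=\{0\}$. For a block triangular matrix $a$, let $a^{(h)}$ be its $h$th diagonal block and $\bar a$ its block diagonal part. Put $J:=\{a\in\mathfrak A\mid\bar a=0\}$. This is a two-sided ideal with $J^d=0$.

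**Fact 2.4 (Burnside, Wedderburn, Jordan–Hölder; see [13]).**

(i) For each linear map $u$ on $Q_h$ there is $a\in\mathfrak A$ with $a^{(h)}=u$ and $\|a\|\le C\|u\|$ that vanishes on every diagonal block not similar to the $h$th one.

(ii) The irreducible blocks of a quotient of two invariant subspaces are similar to some of the $A^{(h)}$. Such a quotient is completely reducible if and only if $J$ acts on it as zero.

The next three lemmas adapt standard arguments for finite families; compare [6, 7].

**Lemma 2.5 (short products).** *Let $L:=n^2$. There is $C$ such that every linear map $f$ from $\mathfrak A$ to a normed space satisfies*
$$\|f(a)\|^p\le C\|a\|^p\sum_{i=0}^L\mathbb E\|f(X_i)\|^p\qquad(a\in\mathfrak A).$$

*Proof.* By the Hahn–Banach theorem we may take $f$ scalar. The spans of the products of at most $i$ elements of the support increase strictly until they reach $\mathfrak A$, so they reach it by $i=L$. Hence the sum vanishes only for $f=0$. It is continuous and $p$-homogeneous in $f$, so it is at least $c\|f\|^p$. ∎

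**Lemma 2.6 (irreducible case).** *If $A$ is irreducible, then $\rho_p(A)^k\le\|X_k\|_p\le C\rho_p(A)^k$ for all $k\ge1$.*

*Proof.* The first inequality is (1). By Fact 2.4(i), for any matrices $Y,Z$ there is $a\in\mathfrak A$ of norm one with $\|YaZ\|=\|Y\|\|Z\|$. Apply Lemma 2.5 to $a\mapsto YaZ$, and then let $Y,Z$ be independent copies of $X_k,X_l$. With $t_k:=\|X_k\|_p^p$ we get
$$t_kt_l\le C\sum_{i\le L}t_{k+l+i}\le C't_{k+l}.$$
Thus $t_k^m\le C'^{\,m-1}t_{mk}$. Take $m$th roots and let $m\to\infty$. ∎

**Lemma 2.7 (triangular case).** *Let $B$ be a block triangular random matrix with $\|B\|_p\le K$. Suppose that for all $k\ge0$ the product of $k$ independent copies of its $h$th diagonal block has $L^p$ norm at most $K\tau_h^k$, where $\tau_h>0$. If $\tau:=\max_h\tau_h$ is attained $\ell$ times, then independent copies of $B$ satisfy*
$$\|B_k\cdots B_1\|_p\le Ck^{(\ell-1)/s}\tau^k\qquad(k\ge1).$$
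*Here $C$ depends only on $p$, $K$ and the list $(\tau_h)$.*

*Proof.* Each block of the product is a sum indexed by chains $h_0<\dots<h_u$ and nonnegative integers with $k_0+\dots+k_u=k-u$. By independence, the corresponding term has $L^p$ norm at most $K^{2u+1}\prod_i\tau_{h_i}^{k_i}$. Add the $s$th powers of these bounds and divide by $\tau^{sk}$. The variables $k_i$ with $\tau_{h_i}<\tau$ contribute convergent geometric series. Once they are fixed, the others can be chosen in at most $(k+1)^{\ell-1}$ ways. ∎

In particular, the $p$-radius of a block triangular matrix is the largest $p$-radius of its diagonal blocks.

Suppose that $\rho_p(A)>0$, and call $h$ *dominant* if $\rho_p(A^{(h)})=\rho_p(A)$. By Fact 2.4(i), some element of $\mathfrak A$ has diagonal blocks $\mathrm{Id}$ at the dominant indices and $0$ at the others. Its spectral projector for the eigenvalue $1$ is an idempotent $e\in\mathfrak A$ with the same diagonal blocks. A nilpotent idempotent is zero. Hence $e$ vanishes on a quotient of invariant subspaces exactly when that quotient has $p$-radius smaller than $\rho_p(A)$.

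**Lemma 2.8 (algebraic form of the index).** *The number $\operatorname{index}_p(A)$ is the least $\ell\ge1$ with $(eJe)^\ell=0$.*

*Proof.* Consider the chain of invariant subspaces given by a triangular form as in Definition 2.2. At a step $W\subset U$ of smaller radius we have $eU=eW$. At a completely reducible step we have $eJeU\subset eW$. Therefore $(eJe)^\ell=0$.

Conversely, suppose that $(eJe)^\ell=0$. Taking linear spans, define the invariant subspaces $U_0:=\mathbb C^n$, $W_i:=\mathfrak AeU_{i-1}$ and $U_i:=JW_i$. Then $e$ vanishes on $U_{i-1}/W_i$, and $J$ vanishes on $W_i/U_i$. Moreover $eU_\ell=(eJe)^\ell\mathbb C^n=\{0\}$. This chain gives the required triangular form. ∎

For a constant matrix, $J$ is generated by the nilpotent part of $A$. The index is then the largest size of a Jordan block belonging to an eigenvalue of maximal modulus.

**Example 2.9 (three orders of growth).** Let $Z$ be the nilpotent Jordan block of size $\ell\ge2$. In each case below, $\operatorname{Fix}A=\{0\}$, $X_\infty=0$, $\mathfrak A=\mathbb C[Z]$ and $e=\mathrm{Id}$, so the index is $\ell$. Write $\gamma:=\gamma_p(A)$.

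(a) If $A=\frac12(\mathrm{Id}+Z)$, then $\|X_k\|_p\asymp k^{\ell-1}\gamma^k$.

(b) If $A$ equals $\frac12\mathrm{Id}$ or $\frac12Z$ with equal probabilities, then $\|X_k\|_p^p=2^{-k(p+1)}\sum_{i<\ell}\binom ki$. Hence $\|X_k\|_p\asymp k^{(\ell-1)/p}\gamma^k$.

(c) If $A=\frac12\exp(\pm Z)$ with a fair sign, then $X_k=2^{-k}\exp(S_kZ)$ for a simple random walk $S_k$. By Khintchine's inequality, $\|X_k\|_p\asymp k^{(\ell-1)/2}\gamma^k$.

### 2.2 Two lemmas on volumes

An *$s$-norm* is a function $\nu$, positive away from $0$, such that $\nu(tv)=|t|\nu(v)$ and $\nu^s$ is subadditive. In this subsection $\nu$ is an $s$-norm on $\mathbb C^n$ with $\nu(v)\asymp\|v\|$. Constants depend only on $n$, $p$ and the constants in the assumed equivalences.

Let $E=E_1\oplus\dots\oplus E_d$, where $E_h\subset Q_h$ and $r:=\dim E\ge1$. A linear map $M:E\to\mathbb C^n$ is *triangular* if $ME_h\subset V_h$ for all $h$, and *diagonal* if $ME_h\subset Q_h$ for all $h$. We write $\bar M$ for the diagonal part of a triangular map. For triangular $M$ and diagonal $x$, define
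$$\Psi(M):=\big(\operatorname{vol}\{z\in E\mid\nu(Mz)\le1\}\big)^{-p/(2r)},\qquad\psi(x):=\inf\{\Psi(M)\mid\bar M=x\}.$$
Here $\Psi(M)=0$ if $M$ is not injective. Both functions are $p$-homogeneous.

**Lemma 2.10.** *We have $\Psi(M)\asymp\|\wedge^rM\|^{p/r}$ and $\psi(x)\asymp\|\wedge^rx\|^{p/r}$. Moreover, with $\alpha:=s/(2r)$,*
$$|\psi(x)-\psi(x')|\le C\max\{\|x\|,\|x'\|\}^{p-\alpha}\|x-x'\|^\alpha.\tag{2}$$

*Proof.* The first assertion follows by comparison with the Euclidean norm. Grade $\wedge^r\mathbb C^n$ by the sum of the block indices. Then $\wedge^r\bar M$ is an orthogonal component of $\wedge^rM$, so $\|\wedge^r\bar M\|\le\|\wedge^rM\|$. Together with $\psi(x)\le\Psi(x)$, this proves the second assertion.

For (2), let $\|x\|,\|x'\|\le1$ and $t:=\|x-x'\|>0$. If the least singular value of $x'$ is below $\sqrt t$, then that of $x$ is below $3\sqrt t$, and $\psi(x)\le Ct^{p/(2r)}$. Otherwise $x=(\mathrm{Id}+G)x'$ for a block diagonal $G$ with $\|G\|\le\sqrt t$. We have $\nu((\mathrm{Id}+G)v)^p\le(1+Ct^{s/2})\nu(v)^p$, and $(\mathrm{Id}+G)M$ has diagonal part $x$ whenever $\bar M=x'$. Hence $\psi(x)\le(1+Ct^{s/2})\psi(x')$. In both cases $\psi(x)\le\psi(x')+Ct^\alpha$, and (2) follows by symmetry and homogeneity. ∎

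Now fix an injective triangular map $M_0$. Let $\omega$ be the radial projection onto $\{\nu(M_0z)=1\}$ of the uniform probability measure on $\{\nu(M_0z)\le1\}$. Put
$$\Phi(M):=\Psi(M_0)\int\nu(Mz)^p\,d\omega(z),\qquad D(M):=\Phi(M)-\psi(\bar M).$$
Polar coordinates and the inequality between power means give
$$\psi(\bar M)\le\Psi(M)=\Psi(M_0)\Big(\int\nu(Mz)^{-2r}d\omega(z)\Big)^{-p/(2r)}\le\Phi(M).\tag{3}$$
The last step is a dual mixed volume inequality in the sense of Lutwak [14]. We need to understand near equality in (3).

**Lemma 2.11 (stability).** *Suppose that $\|M_0z\|\asymp\|z\|$. Then $\Phi(M)\asymp\|M\|^p$, and $D$ satisfies the analogue of (2) on triangular maps. Let $\mathcal M$ be a linear space of triangular maps such that either*

(a) *all their ranges lie in one subspace $E'$ of dimension $r$, or*

(b) *none of their diagonal parts is injective.*

*Then there is a linear map $\mathcal O$, defined on $\mathcal M$, such that $\mathcal O(M)=M$ whenever $\bar M=0$, and*
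$$\|\mathcal O(M)\|^p\le C\,\Phi(M)^{1-p\theta}D(M)^{p\theta}\qquad(M\in\mathcal M).\tag{4}$$

*Proof.* The set $\{\nu(M_0z)\le1\}$ lies between Euclidean balls of radii $c$ and $C$. This gives $\Psi(M_0)\asymp1$ and $\Phi(M)\asymp\|M\|^p$. The estimate for $D$ follows from (2) and the subadditivity of $\nu^s$. In case (b) we have $D=\Phi$, and we take $\mathcal O(M):=M$.

In case (a) we use the Binet–Legendre inner products of $(E,\nu\circ M_0)$ and $(E',\nu)$. These are defined by declaring the squared dual norm $|f|_*^2$ of a linear functional $f$ to be the mean of $|f|^2$ over the unit ball. The resulting norms are uniformly equivalent to $\|\cdot\|$. Orthogonality and adjoints in this proof refer to these inner products.

Let $P_h$ be the orthogonal projector of $E$ onto $(E\cap V_h)\ominus(E\cap V_{h-1})$, and let $P'_h$ be that of $E'$ onto $E'\cap V_h$. Set
$$\mathcal O(M):=\sum_{h=1}^dP'_{h-1}MP_h .$$
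If $\bar M=0$, then $M(E\cap V_h)\subset V_{h-1}$, so $\mathcal O(M)=M$. Since $\|\mathcal O(M)\|\le C\|M\|$, inequality (4) holds when $\psi(\bar M)\le\Phi(M)/2$.

Suppose that $\psi(\bar M)>\Phi(M)/2$. Then $\bar M$ is injective. Hence $M:E\to E'$ is bijective and $E'\cap V_h=M(E\cap V_h)$ for all $h$. Rescale $M$ so that $\Psi(M)=\Psi(M_0)$. By (3) we have $\Phi(M)\asymp1$, and by Lemma 2.10 all singular values of $M$ lie in $[c,C]$. Thus $u(z):=\nu(Mz)\asymp1$ on the support of $\omega$, and $\int u^{-2r}d\omega=1$. On compact subsets of $(0,\infty)$,
$$\frac{u^p-1}{p}+\frac{u^{-2r}-1}{2r}\ge c(u-1)^2 .$$
Integration gives $\int(u-1)^2d\omega\le C(\Phi(M)-\Psi(M))\le CD(M)$.

For a functional $f$ on $E'$, polar coordinates yield
$$|f|_*^2=\frac r{r+1}\int|f(Mz)|^2u(z)^{-2r-2}d\omega,\qquad|f\circ M|_*^2=\frac r{r+1}\int|f(Mz)|^2d\omega .$$
These numbers differ by at most $C\sqrt{D(M)}\,|f|_*^2$. As $\dim E=\dim E'$, it follows that $M^*M-\mathrm{Id}$ has norm at most $C\sqrt{D(M)}$. For $z\in\operatorname{ran}P_h$ and $z'\in E\cap V_{h-1}$ we obtain
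$$|\langle Mz,Mz'\rangle|\le C\sqrt{D(M)}\,\|z\|\,\|Mz'\|.$$
Therefore $\|\mathcal O(M)\|\le C\sqrt{D(M)}$. This implies (4), because $D(M)\le\Phi(M)\asymp1$ and $\theta\le1/2$. ∎

### 2.3 The key estimate

Assume that $\rho_p(A)=1$. For $0<\varepsilon\le1$ define an $s$-norm $N=N_\varepsilon$, in the manner of Rota and Strang [15], by
$$N(v)^p:=\sum_{k\ge0}\exp(-\varepsilon k)\,\mathbb E\|X_kv\|^p .$$
It satisfies
$$\mathbb EN(X_iv)^p=\exp(\varepsilon i)\sum_{k\ge i}\exp(-\varepsilon k)\,\mathbb E\|X_kv\|^p\le\exp(\varepsilon i)N(v)^p.\tag{5}$$
We show that $eJe$ acts by small operators in this $s$-norm. The use of exterior powers in Step 2 is borrowed from work on quantum trajectories, where $p=2$ [16, 17]. The range of the map $M_0$ in Step 3 is an approximate version of the dark subspaces of Maassen and Kümmerer [18].

**Proposition 2.12.** *Let $\rho_p(A)=1$ and $\eta:=(\varepsilon\log(1/\varepsilon))^\theta$. There is $C$ such that, for all sufficiently small $\varepsilon$,*
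$$N(jv)\le C\eta\,\|j\|\,N(v)\qquad(j\in eJe,\ v\in\mathbb C^n).$$

*Proof.* All constants below are independent of $\varepsilon$.

**Step 1: adapted coordinates.** Choose $v_1,\dots,v_n$ in the unit ball of $N$ with the largest absolute determinant. Then
$$\max_i|t_i|\le N\Big(\sum_it_iv_i\Big)\le n^{1/s}\max_i|t_i|.$$
A QR factorization therefore gives an upper triangular $T$ with $\|Tv\|\asymp N(v)$. Write $\hat a:=TaT^{-1}$. From (5), and then from Lemma 2.5,
$$\|\hat X_i\|_p\le C\exp(\varepsilon i/p),\qquad\|\hat a\|\le C\|a\|\quad(a\in\mathfrak A).\tag{6}$$
By Fact 2.4(i), $\|T^{(h)}u(T^{(h)})^{-1}\|\le C\|u\|$ for all maps $u$ on $Q_h$. Thus the blocks $T^{(h)}$ have bounded condition numbers.

Multiply the $h$th block row of $T$ on the left by $\|T^{(h)}\|(T^{(h)})^{-1}$, for every $h$. This preserves $\|Tv\|\asymp N(v)$ and (6), and it makes the diagonal blocks of $T$ scalar. Now $\hat a$ and $a$ have the same diagonal part. We shall apply Section 2.2 with $\nu:=N\circ T^{-1}$.

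In Steps 2–5 we fix a dominant index $h$.

**Step 2: approximation of long products.** By Lemma 2.6, the sequence $\|\bar X_k\|_p$ is bounded. Identify continuous functions on the unit sphere of the block diagonal matrices with their positively $p$-homogeneous extensions $\phi$. The positive functionals $\phi\mapsto\frac1k\sum_{i<k}\mathbb E\phi(\bar X_i)$ are bounded, so a subsequence converges weak\* to a finite measure $\kappa$. A fixed shift of the summation index changes these averages by $O(1/k)$. Hence
$$\int\mathbb E\phi(\bar X_ib)\,d\kappa(b)=\int\phi\,d\kappa\qquad(i\ge0).\tag{7}$$
By (1), $\int\|b^{(h)}\|^pd\kappa\ge1$. Among the points of $\operatorname{supp}\kappa$ with nonzero $h$th block, choose $b_0$ of the largest rank $r$. Put $E:=(\ker b_0)^\perp=E_1\oplus\dots\oplus E_d$, and note that $E_h\ne\{0\}$. None of these objects depends on $\varepsilon$.

The map $R(a):=\wedge^{r+1}a\otimes a^{(h)}$ is multiplicative on block triangular matrices. With $p':=p/(r+2)$, the function $\|R\|^{p'}$ is $p$-homogeneous and vanishes on $\operatorname{supp}\kappa$. Thus $\mathbb E\|R(\bar X_i)\|^{p'}<1$ for some $i\ge1$, and so $\rho_{p'}(R(\bar A))<1$.

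In the grading by sums of block indices, $R(\hat A)$ is block triangular with diagonal part $R(\bar A)$. By (6) and Lemma 2.7, used with exponent $p'$,
$$\mathbb E\|R(\hat X_m)\|^{p'}\le C\tau_0^m\qquad(m\ge1)$$
for a constant $\tau_0<1$.

Let $\mathcal Z$ be the closed cone of block triangular matrices $Y$ with $R(Y)=0$, that is, with $\operatorname{rank}Y\le r$ or $Y^{(h)}=0$. Put $\delta(Y):=\operatorname{dist}(Y,\mathcal Z)$. Łojasiewicz's inequality [19, Section 2.6] states that, on a compact set, the distance to the nonempty zero set of a real polynomial $F$ is at most a constant times a positive power of $|F|$. We apply it on the unit sphere to the squared Frobenius norm of $R$. By homogeneity,
$$\delta(Y)\le C\|Y\|^{1-\beta}\|R(Y)\|^{\beta/(r+2)}$$
for some $\beta\in(0,1)$. Hölder's inequality now gives $\|\delta(\hat X_m)\|_p\le C\tau^m$ whenever $m\varepsilon\le1$, with a constant $\tau<1$.

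For small $\varepsilon$ we can therefore fix an integer $m$ with
$$1\le m\le C\log(1/\varepsilon),\qquad(m+L)\varepsilon\le1,\qquad\|\delta(\hat X_m)\|_p^\alpha\le\varepsilon.\tag{8}$$

**Step 3: near equality in (3).** Let $x$ be an injective diagonal map on $E$, and let $M_0$ be any triangular map with $\bar M_0=x$. By (3) and (5),
$$\mathbb E\psi(\bar X_ix)\le\mathbb E\Phi(\hat X_iM_0)\le\exp(\varepsilon i)\Psi(M_0).\tag{9}$$
Hence $\mathbb E\psi(\bar X_ix)\le\exp(\varepsilon i)\psi(x)$. This also holds for noninjective $x$, since both sides then vanish. Consequently every summand of
$$H(b):=\sum_{i=m}^{m+L}\Big(\exp(\varepsilon i)\,\psi(b|_E)-\mathbb E\psi(\bar X_ib|_E)\Big)$$
is nonnegative. The function $\psi$ is continuous by (2), so (7) gives $\int H\,d\kappa\le Cm\varepsilon$.

On a fixed neighbourhood of $b_0$, the least singular value of $b|_E$ is at least $c$. This neighbourhood has positive $\kappa$-measure, so it contains a point $b$ with $H(b)\le Cm\varepsilon$. Set $x:=b|_E$, and choose $M_0$ with $\bar M_0=x$ and $\Psi(M_0)\le\psi(x)+\varepsilon$.

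Multiplying $M_0$ on the right by a block triangular map with identity diagonal blocks changes neither $\bar M_0$ nor $\Psi(M_0)$. By block Gram–Schmidt we may thus assume that the spaces $M_0E_i$ are mutually orthogonal. Then $\|M_0z\|\ge\|xz\|\ge c\|z\|$. Since $\Psi(M_0)\le C$, Lemma 2.10 also gives $\|M_0\|\le C$. So Lemma 2.11 applies to $M_0$, and (9) yields
$$\sum_{i=m}^{m+L}\mathbb ED(\hat X_iM_0)\le H(b)+C\varepsilon\le Cm\varepsilon.\tag{10}$$

**Step 4: long products almost annihilate $\hat JM_0$.** Define the seminorm
$$g(Y):=\sup\{\|Y\hat jM_0\|\mid j\in J,\ \|j\|\le1\}.$$
Fix a block triangular $Y$, and let $Y^\circ$ be a nearest point of $\mathcal Z$. Then $\|Y^\circ\|\le2\|Y\|$. The space $\mathcal M:=\{Y^\circ\hat aM_0\mid a\in\mathfrak A\}$ satisfies condition (a) of Lemma 2.11 if $\operatorname{rank}Y^\circ\le r$, and condition (b) if the $h$th block of $Y^\circ$ is zero.

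The map $a\mapsto\mathcal O(Y^\circ\hat aM_0)$ is linear and sends $j\in J$ to $Y^\circ\hat jM_0$. By Lemma 2.5, (4) and Hölder's inequality,
$$g(Y^\circ)^p\le C\|Y\|^{p(1-p\theta)}\Big(\sum_{i\le L}\mathbb ED(Y^\circ\hat X_iM_0)\Big)^{p\theta}.$$
The analogue of (2) for $D$ lets us remove $Y^\circ$:
$$g(Y)^p\le C\delta(Y)^p+C\|Y\|^{p(1-p\theta)}\Big(\sum_{i\le L}\mathbb ED(Y\hat X_iM_0)+\|Y\|^{p-\alpha}\delta(Y)^\alpha\Big)^{p\theta}.$$
Now let $Y$ be an independent copy of $\hat X_m$ and take expectations. Since $\alpha\le p$ and $p\theta\le1$, Hölder's inequality together with (6), (8) and (10) gives
$$\mathbb Eg(\hat X_m)^p\le C\varepsilon+C(m\varepsilon)^{p\theta}\le C\eta^p.\tag{11}$$

**Step 5: replacing the long product by $e$.** Since $J$ is an ideal,
$$g(Y'Y\hat a)\le\|Y'\|\,\|a\|\,g(Y)\qquad(a\in\mathfrak A).\tag{12}$$
Let $i$ be any dominant index. Then $\mathbb E\|X_m^{(i)}\|^p\ge1$, while $\mathbb E[\|\hat X_m\|^p+\eta^{-p}g(\hat X_m)^p]\le C$ by (6) and (11). Rescaling a suitable value of $X_m$, we obtain $z_i\in\mathfrak A$ with
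$$\|z_i^{(i)}\|=1,\qquad\|\hat z_i\|\le C,\qquad g(\hat z_i)\le C\eta.$$
The identity of $Q_i$ is a sum of $\dim Q_i$ terms $uz_i^{(i)}u'$ with $\|u\|=\|u'\|=1$. Lift the maps $u,u'$ to $\mathfrak A$ by Fact 2.4(i), and add the resulting terms over one $i$ from each similarity class of dominant blocks. By (6) and (12), this produces $w\in\mathfrak A$ with
$$\bar w=\bar e,\qquad\|\hat w\|\le C,\qquad g(\hat w)\le C\eta.$$
Then $y:=e-w$ lies in $J$, satisfies $\|\hat y\|\le C$, and $we=(\mathrm{Id}-y)e$. Thus $e=(\mathrm{Id}+y+\dots+y^{d-1})we$, and (12) gives $g(\hat e)\le C\eta$.

Take $v:=M_0z$ for a unit vector $z\in E_h$. Then $v\in V_h$, $\|v\|\le C$, the component of $v$ in $Q_h$ has norm at least $c$, and
$$\|\hat e\hat jv\|\le C\eta\|j\|\qquad(j\in J).\tag{13}$$

**Step 6: induction.** We prove by induction on $h$ that $\|\hat ju\|\le C\eta\|j\|\|u\|$ for all $j\in eJe$ and $u\in V_h$. The case $h=0$ is trivial.

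If $h$ is not dominant, then $\hat ju=\hat j(\hat eu)$ with $\hat eu\in V_{h-1}$, and the induction hypothesis and (6) apply.

If $h$ is dominant, take $v$ as in (13). By Fact 2.4(i) there is $a\in\mathfrak A$ with $\|a\|\le C\|u\|$ and $u-\hat av\in V_{h-1}$. The induction hypothesis bounds $\hat j(u-\hat av)$. Since $ja=e(ja)$ and $ja\in J$, inequality (13) bounds $\hat j\hat av$.

The case $h=d$ is the assertion of the proposition. ∎

### 2.4 Rates of convergence

We first reduce convergence to the decay of the products $\widetilde X_k:=\widetilde A_k\cdots\widetilde A_1$.

**Theorem 2.13 (rate of convergence I).** *The matrix $A$ is $p$-convergent if and only if $\gamma_p(A)<1$. In that case*
$$\|X_k-X_\infty\|_p\asymp\|\widetilde X_k\|_p\qquad(k\ge0).\tag{14}$$
*Every $\mu\in(\gamma_p(A),1)$ is then a convergence rate, and no $\mu<\gamma_p(A)$ is.*

*Proof.* Let $P$ be the orthogonal projector onto $(\operatorname{Fix}A)^\perp$, so that $\|\widetilde X_k\|=\|PX_k\|$. By compactness, $\|(A-\mathrm{Id})Y\|_p\asymp\|PY\|$ for nonrandom $Y$. Conditioning on $X_k$ gives $\|X_{k+1}-X_k\|_p\asymp\|\widetilde X_k\|_p$. Thus convergence forces $\|\widetilde X_k\|_p\to0$, and hence $\gamma_p(A)<1$ by (1).

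Conversely, if $\gamma_p(A)<1$, then the increments decay geometrically and $X_k$ converges in $L^p$. The limit satisfies $PX_\infty=0$, which gives the lower bound in (14). We also have $X_\infty=X'_\infty X_k$, where $X'_\infty$ is a copy of $X_\infty$ independent of $X_k$. Since $X'_\infty$ fixes $\operatorname{Fix}A$ pointwise, $X_\infty-X_k=(X'_\infty-\mathrm{Id})PX_k$. This gives the upper bound. The last assertion follows from (14) and (1). ∎

**Theorem 2.14 (rate of convergence II).** *Let $\rho:=\rho_p(A)>0$ and $\ell:=\operatorname{index}_p(A)$. Then, for all $k\ge2$,*
$$c\Big(\frac k{\log k}\Big)^{(\ell-1)\theta}\le\max_{0\le i\le k}\frac{\|X_i\|_p}{\rho^i}\le Ck^{(\ell-1)/s}.$$

*Proof.* Dividing $A$ by $\rho$, we may assume that $\rho=1$. For the upper bound, apply Lemma 2.7 to the triangular form in Definition 2.2. By Lemma 2.6 we may take $\tau_h=1$ for the $\ell$ completely reducible blocks, and by (1) we may take $\tau_h<1$ for the others.

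The lower bound is trivial if $\ell=1$ or if $k$ stays bounded, since $X_0=\mathrm{Id}$. Let $\ell\ge2$. By Lemma 2.8 there are $j_1,\dots,j_{\ell-1}\in eJe$ and a unit vector $v$ such that $v_0:=j_1\cdots j_{\ell-1}v\ne0$. Take $\varepsilon=1/q$ for a large integer $q$. Proposition 2.12 gives
$$N(v_0)\le C\Big(\frac{\log q}q\Big)^{(\ell-1)\theta}N(v).\tag{15}$$

We bound $N(v_0)$ from below. Since $ev_0=v_0$, the restriction of $A$ to $U:=\mathfrak Av_0$ has $p$-radius $1$. Apply Lemma 2.5 to $a\mapsto Yav_0$, with $Y$ an independent copy of $X_i$. This yields
$$1\le\mathbb E\|X_i|_U\|^p\le C\sum_{l=0}^L\mathbb E\|X_{i+l}v_0\|^p\qquad(i\ge0).$$
Summing with the weights $\exp(-i/q)$, we get $N(v_0)^p\ge cq$.

Next we bound $N(v)$ from above. By (6) and Lemma 2.6, Lemma 2.7 applies to $B=\hat X_q$ with every $\tau_h=1$ and with constants independent of $q$. Hence $\|\hat X_{Kq}\|_p\le CK^{(d-1)/s}$ for all integers $K\ge1$. In view of (5), we can fix $K$, independently of $q$, so that
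$$\sum_{i\ge Kq}\exp(-i/q)\,\mathbb E\|X_iv\|^p=\exp(-K)\,\mathbb EN(X_{Kq}v)^p\le\tfrac12N(v)^p.$$
Therefore $N(v)^p\le2Kq\max_{i\le Kq}\|X_i\|_p^p$.

Insert both estimates in (15) and take $q=\lfloor k/K\rfloor$. ∎

Combining the two theorems gives the main result.

**Theorem 2.15 (optimal convergence rate).** *Let $0<p<\infty$, let $A$ be a random matrix with $\mathbb E\|A\|^p<\infty$, and put $\gamma:=\gamma_p(A)$. Then $A$ is $p$-convergent and has an optimal convergence rate if and only if one of the following holds:*

**(i)** *$\gamma=0$.*

**(ii)** *$0<\gamma<1$ and the subdominant part of $A$ is semisimple. That is, $\widetilde A$ is similar to*
$$\begin{pmatrix}B_1&*&*\\0&S&*\\0&0&B_2\end{pmatrix},$$
*where $S$ is completely reducible and the blocks $B_1,B_2$, which may be absent, have $p$-radius smaller than $\gamma$.*

*The optimal rate is then $\gamma$. Moreover, whenever $0<\gamma<1$ and $\ell:=\operatorname{index}_p(\widetilde A)$, we have for all $k\ge2$*
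$$c\Big(\frac k{\log k}\Big)^{(\ell-1)\min\{1/2,\,1/p\}}\le\max_{0\le i\le k}\frac{\|X_i-X_\infty\|_p}{\gamma^i}\le Ck^{(\ell-1)\max\{1,\,1/p\}}.\tag{16}$$
*Both exponents are best possible for every $p$ and $\ell$.*

*Proof.* By Theorem 2.13, convergence is equivalent to $\gamma<1$, and an optimal rate exists exactly when $\gamma$ is a rate.

If $\gamma=0$, then all irreducible blocks of $\widetilde A$ vanish by Lemma 2.6. Thus $\widetilde X_n=0$, and $0$ is a rate by (14).

If $0<\gamma<1$, then (16) follows from (14) and Theorem 2.14 applied to $\widetilde A$. The middle term of (16) is therefore bounded if and only if $\ell=1$. Merging adjacent blocks of smaller radius gives the displayed form.

In Example 2.9, the upper exponent is attained by (a) for $p\ge1$ and by (b) for $p\le1$. The lower exponent is attained by (c) for $p\le2$ and by (b) for $p\ge2$. ∎

**Remark 2.16.**

(1) For a constant matrix with $\gamma>0$, the characterization is [1, Theorem 2.15], by the observation after Lemma 2.8. The case $\gamma=0$ must be listed separately: a nonzero nilpotent matrix has rate $0$, although its eigenvalue is not semisimple.

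(2) The criterion cannot be tested on individual products. Let
$$A=\frac12\begin{pmatrix}\zeta&\pm1\\0&1\end{pmatrix}$$
with a fair sign, where $|\zeta|=1$ and $\zeta$ is not a root of unity. Every product is diagonalizable. Yet $e=\mathrm{Id}$ and $J\ne0$, so there is no optimal rate for any finite $p$.

(3) The criterion fails for $p=\infty$. In Example 2.9(b) the largest product of length $k$ has norm exactly $2^{-k}$, although the subdominant part is not semisimple.

## 3 Applications to randomized projection and Douglas–Rachford methods

We first relax a fixed matrix by a parameter that is drawn afresh at each step.

**Theorem 3.1 (random relaxation).** *Let $T\ne\mathrm{Id}$ be a nonrandom matrix with $\ker(T-\mathrm{Id})=\ker(T-\mathrm{Id})^2$. Let $\lambda$ be a random scalar with $0<\|\lambda\|_p<\infty$, and put $A:=(1-\lambda)\mathrm{Id}+\lambda T$. Then*
$$\gamma_p(A)=\max\{\|1-\lambda+\lambda z\|_p\mid z\ne1\text{ is an eigenvalue of }T\}.$$
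*If this number lies in $(0,1)$, then it is the optimal convergence rate if and only if every maximizer $z$ is a semisimple eigenvalue of $T$.*

*Proof.* We have $\operatorname{Fix}A=\operatorname{Fix}T$, and the support of $\widetilde A$ generates the algebra $\mathbb C[\widetilde T]$. The irreducible blocks of $\widetilde A$ are the scalars $1-\lambda+\lambda z$, which gives the formula. Here $e$ is the spectral projector of $\widetilde T$ for the set of maximizers, and $J$ is generated by the nilpotent part of $\widetilde T$. Now use Lemma 2.8 and Theorem 2.15. ∎

In the next result the factors need not commute. We write $P_U$ for the orthogonal projector onto a subspace $U$.

**Theorem 3.2 (randomized projection methods).** *Let $\lambda,\lambda'$ take values in $(0,2)$, and let $A$ be one of the following:*

**(i)** *$(1-\lambda)\mathrm{Id}+\lambda P_U$, where $(\lambda,U)$ has an arbitrary law;*

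**(ii)** *$(1-\lambda)\mathrm{Id}+\lambda(P_UP_V+P_{U^\perp}P_{V^\perp})$, where $(\lambda,U,V)$ has an arbitrary law;*

**(iii)** *$((1-\lambda)\mathrm{Id}+\lambda P_U)((1-\lambda')\mathrm{Id}+\lambda'P_V)$, where $U,V$ are fixed and $\lambda,\lambda'$ are independent and nonconstant.*

*Then, for every $p\in(0,\infty)$, the matrix $A$ is $p$-convergent to $P_{\operatorname{Fix}A}$ with the optimal rate $\gamma_p(A)$.*

*Proof.* In (i) and (ii) we have $A=(1-\frac\lambda2)\mathrm{Id}+\frac\lambda2W$, where $W$ is a reflection or a product of two reflections. Hence $A$ is normal, and $\|Ax\|<\|x\|$ unless $Ax=x$. The latter property passes to the product in (iii).

The algebra $\mathfrak A$ is closed under adjoints. In (i) and (ii) this holds because the adjoint of a normal matrix is a polynomial in that matrix. In (iii), two values of each parameter show that the span of the support contains $P_U$ and $P_V$, and these generate $\mathfrak A$.

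Thus orthogonal complements of invariant subspaces are invariant. So $\widetilde A$ is the restriction of $A$ to $(\operatorname{Fix}A)^\perp$, and it is completely reducible. By compactness, the maximum of $\mathbb E\|Ax\|^p$ over the unit sphere of this subspace is less than $1$. Hence $\gamma_p(A)<1$ and $X_\infty=P_{\operatorname{Fix}A}$, and Theorem 2.15 applies. ∎

## 4 Conclusion

Semisimplicity of the subdominant part decides whether a random linear iteration attains its optimal rate in $L^p$, for every finite $p$. When it fails, the index forces a polynomial loss, and the extreme exponents are those in (16). Two points are not settled here. We do not know whether the logarithm in (16) can be removed, or whether the lower bound holds at every time $k$ rather than for the maximum up to time $k$.
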